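# A short proof of the log-determinant law for unstable autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract:** The accumulated error of the least squares forecast of an AR($p$) process is governed by the log-determinant of the design matrix. Lin and Wei proved that this log-determinant is almost surely asymptotic to $(p+2)\log T$ when the process has simple roots at $1$ and $-1$ and is otherwise stable. We give a short, self-contained proof. Its only probabilistic tools are the strong law of large numbers and the convergence of $L^2$-bounded martingales, and the rest is the triangle inequality. The proof needs only a finite variance and covers any set of simple roots on the unit circle. A separate section extends it to multiple roots.

## 1. Introduction

A forecaster who re-estimates a model as the data arrive pays a price for not knowing its parameters, and unit roots raise this price. Consider the AR($p$) process

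$$y_t=\beta_1y_{t-1}+\cdots+\beta_py_{t-p}+\epsilon_t,\qquad t\ge1, \tag{1}$$

with characteristic polynomial $\phi(z)=1-\beta_1z-\cdots-\beta_pz^p$ and design matrix

$$V_T=\sum_{t=1}^T\boldsymbol y_t\boldsymbol y_t',\qquad \boldsymbol y_t=(y_t,\ldots,y_{t-p+1})'.$$

If $\hat y_t$ is the recursive least squares forecast, the price is measured by $C_T=\sum_{t\le T}(y_t-\hat y_t-\epsilon_t)^2$. Wei [13] related $C_T$ to $\log\det V_T$ and found its growth rate in probability for unstable processes. Lin and Wei [10, Theorem 1] proved that

$$\lim_{T\to\infty}\frac{\log\det V_T}{\log T}=p+2\quad a.s. \tag{2}$$

when $\phi(z)=(1-z)(1+z)\Psi(z)$ and all roots of $\Psi$ lie outside the unit circle. Their errors are i.i.d., independent of the initial values, and have mean zero, positive variance and a finite moment of some order $\alpha>2$.

Their proof uses the transformation of Chan and Wei [2] to split the process into a random walk, an alternating random walk and a stable part. It then shows that the three sample correlations between these parts vanish almost surely. This calls on:

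- the law of the iterated logarithm for the random walk;
- upper and lower laws of the iterated logarithm for its sum of squares, the lower one going back to Donsker and Varadhan [4];
- an invariance theorem that carries these laws over to the alternating walk;
- the strong law for the sample covariance matrix of a stable autoregression.

Related almost sure estimates appear in Ing, Lin and Yu [5, Lemma B.1] for a single root at $1$, in Nielsen [11] for vector autoregressions, and in Bauer [1] for simple roots at several frequencies.

In this paper we prove (2) without any of the four listed results and without estimating a correlation between components. The logarithm in (2) ignores constant factors, so it suffices to know the quadratic form of $V_T$ up to such factors. The process and its components are obtained from each other by bounded linear filters, and this alone determines the form to that accuracy. What remains is the growth exponent of a single random walk, which we find by squaring its recursion and summing twice.

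Several ingredients are classical. The component processes are those of [2], and expanding a lag polynomial about a unit root is the Beveridge–Nelson device (see Phillips and Solo [12]). Squaring the recursion is familiar from AR(1) theory (see Lai and Siegmund [6]). Lai and Wei [8] showed that the least eigenvalue of $V_T$ grows at least linearly, and passing such lower bounds through a filter is an idea from the theory of excitation [9]. Our contribution is to combine these into the two-sided comparison (8) below.

Section 2 contains the whole proof. Section 3 records its implications. Section 4, which is not needed for (2), treats multiple roots, and Section 5 sums up.

## 2. Main theorem

Let $\epsilon_1,\epsilon_2,\ldots$ be i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$, and independent of $y_0,\ldots,y_{1-p}$. Let $\mathcal F_t$ be generated by the initial values and $\epsilon_1,\ldots,\epsilon_t$, and let $B$ be the backshift operator.

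Put $y_t=0$ for $t\le-p$, and define $\epsilon_t=\phi(B)y_t$ for $t\le0$. Then $\phi(B)y=\epsilon$ at all times. Every sequence below vanishes for $t\le-p$, so power series in $B$ act on it by finite sums and commute. Write

$$\|w\|_T=\Big(\sum_{t\le T}|w_t|^2\Big)^{1/2}.$$

Since $\|Bw\|_T\le\|w\|_T$, every power series $h(z)=\sum_kh_kz^k$ satisfies

$$\|h(B)w\|_T\le\Big(\sum_k|h_k|\Big)\|w\|_T. \tag{3}$$

The letter $f$ denotes a complex polynomial of degree less than $p$. We identify it with its coefficient vector, whose Euclidean norm is $|f|$. We write $a\lesssim b$ if $a\le Kb$ for all $T\ge T_0$, where $K$ and $T_0$ may depend on the sample path but not on $f$. We write $a\asymp b$ if $a\lesssim b\lesssim a$.

We need one standard martingale estimate (cf. Chow [3] and Lai and Wei [7]). If $w$ is real and adapted and $\eta>0$, then

$$\sum_{t=1}^Tw_{t-1}\epsilon_t=O\big(1+\|w\|_T^{1+\eta}\big)\quad a.s. \tag{4}$$

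To see this, put $D_t=1+\|w\|_{t-1}^2$. Then $\sum_{t\ge1}w_{t-1}^2/D_t^{1+\eta}\le\int_1^\infty x^{-1-\eta}dx$, so the martingale $M_T=\sum_{t=1}^Tw_{t-1}\epsilon_t/D_t^{(1+\eta)/2}$ is bounded in $L^2$ and converges a.s. By summation by parts, the sum in (4) is at most $2D_T^{(1+\eta)/2}\sup_t|M_t|$ in absolute value.

**Lemma 1.** *Almost surely, $\|f(B)\epsilon\|_T\asymp\sqrt T\,|f|$.*

*Proof.* For $0\le i,j<p$, consider $\sum_{t\le T}\epsilon_{t-i}\epsilon_{t-j}$. If $i=j$, it is $(\sigma^2+o(1))T$ by the strong law. If $i\ne j$, it is $O(T^{3/4})$ by (4), with $\eta=1/2$ and $w$ a lag of $\epsilon$. So the matrix of the form $T^{-1}\|f(B)\epsilon\|_T^2$ tends to $\sigma^2I$. □

**Lemma 2.** *Let $|\zeta|=1$ and $u=(1-\bar\zeta B)^{-1}\epsilon$. Then $\|u\|_T=T^{1+o(1)}$ a.s.*

*Proof.* Fix $0<\eta<1$. Square the recursion $u_s=\bar\zeta u_{s-1}+\epsilon_s$ and sum over $s$ to get

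$$|u_t|^2=|u_0|^2+\sum_{s=1}^t\epsilon_s^2+2\sum_{s=1}^t\operatorname{Re}(\bar\zeta u_{s-1})\,\epsilon_s.$$

Sum again over $1\le t\le T$. By the strong law and (4),

$$\|u\|_T^2=\big(\tfrac12\sigma^2+o(1)\big)T^2+O\big(T\|u\|_T^{1+\eta}\big).$$

Hence

$$\|u\|_T^2\lesssim T^2+T\|u\|_T^{1+\eta}\qquad\text{and}\qquad T^2\lesssim\|u\|_T^2+T\|u\|_T^{1+\eta}.$$

The first inequality gives $\|u\|_T\lesssim T^{1/(1-\eta)}$, and the second gives $T^{1/(1+\eta)}\lesssim\|u\|_T$. Let $\eta\to0$ along a sequence. □

We turn to the main result. Suppose that

$$\phi(z)=\Psi(z)\prod_{\zeta\in Z}(1-\bar\zeta z), \tag{5}$$

where $Z$ consists of $r$ distinct points of the unit circle and the polynomial $\Psi$ has no root in $|z|\le1$. The theorem of Lin and Wei is the case $Z=\{1,-1\}$.

**Theorem 1.** *If the model (1) satisfies (5), then*

$$\lim_{T\to\infty}\frac{\log\det V_T}{\log T}=p+r\quad a.s.$$

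*Proof.* For $\zeta\in Z$, let $u^\zeta=(1-\bar\zeta B)^{-1}\epsilon$, and let $\phi_\zeta$ be the polynomial $\phi(z)/(1-\bar\zeta z)$. By partial fractions, $1/\phi(z)=h(z)+\sum_\zeta c_\zeta/(1-\bar\zeta z)$. Here $h$ is rational with no pole in $|z|\le1$, so its coefficients are absolutely summable. Thus

$$\epsilon=\phi(B)y,\qquad u^\zeta=\phi_\zeta(B)y,\qquad y=h(B)\epsilon+\sum_\zeta c_\zeta u^\zeta .$$

Apply $f(B)$ to these three identities and use (3). This gives

$$\|f(B)y\|_T\asymp\|f(B)\epsilon\|_T+\sum_\zeta\|f(B)u^\zeta\|_T. \tag{6}$$

Next write $f(z)=f(\zeta)+(1-\bar\zeta z)g(z)$. The polynomial $g$ depends linearly on $f$, so by Lemma 1,

$$\|f(B)u^\zeta-f(\zeta)u^\zeta\|_T=\|g(B)\epsilon\|_T\lesssim\sqrt T\,|f|. \tag{7}$$

From (6), (7) and Lemma 1,

$$\|f(B)y\|_T^2\asymp T|f|^2+\sum_\zeta|f(\zeta)|^2\,\|u^\zeta\|_T^2. \tag{8}$$

The left side of (8) is $f^*V_Tf+O(|f|^2)$, where the negligible error comes from the times $t\le0$. Define the Hermitian matrix $P\ge0$ by $f^*Pf=\sum_\zeta|f(\zeta)|^2$. It has rank $r$, because $f$ can take arbitrary values at the $r\le p$ points of $Z$. By (8) and Lemma 2, for each $\eta>0$ and all large $T$,

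$$T^{-\eta}(TI+T^2P)\le V_T\le T^{\eta}(TI+T^2P)$$

as Hermitian forms. The determinant is monotone on positive definite matrices, and $\det(TI+T^2P)=T^p\det(I+TP)\asymp T^{p+r}$. Hence $\det V_T=T^{p+r+o(1)}$. □

**Remark 1.** The errors entered only through (4) and the limit $T^{-1}\sum_{t=1}^T\epsilon_t^2\to\sigma^2>0$. The same proof therefore covers martingale differences that satisfy this limit a.s. and whose conditional variances are bounded by a constant.

## 3. Implications of the main theorem

Under their assumptions, Lin and Wei [10, Remark 1] combine (2) with the relation $C_T\sim\sigma^2\log\det V_T$ a.s., which they take from Wei [13, Theorem 3]. They conclude that $C_T\sim(p+2)\sigma^2\log T$ a.s. This deduction, and its use in order selection, can now rest on Section 2.

We never assumed $\beta_p\neq0$, so $p$ may be any upper bound for the true order. For every such $p$, the statistic $\log\det V_T/\log T-p$ converges a.s. to the number $r$ of unit roots in (5). The cases $Z=\emptyset$ and $Z=\{1\}$ are the limits behind the unit root test suggested in [10, Section 3].

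## 4. Multiple unit roots

The comparison (6) does not require simple roots. To use it in general, we need a replacement for Lemma 2. Keep the assumptions of Section 2 on the errors, fix $|\zeta|=1$, and put $u^{(j)}=(1-\bar\zeta B)^{-j}\epsilon$ for $j\ge0$.

**Lemma 3.** *For each $j\ge1$, $\|u^{(j)}\|_T=T^{j+o(1)}$ a.s.*

*Proof.* Up to time $T$, only the first $T+p$ coefficients of a filter act. So (3) gives $\|u^{(j+1)}\|_T\le(T+p)\|u^{(j)}\|_T$, and all the upper bounds follow from Lemma 2.

For the lower bounds we use induction, starting from Lemma 2. Suppose the claim holds up to $j$, and write $a=u^{(j+1)}$, $b=u^{(j)}$, $c=u^{(j-1)}$. From $a_t=\bar\zeta a_{t-1}+b_t$ and $b_t=\bar\zeta b_{t-1}+c_t$ we get

$$a_t\bar b_t-a_{t-1}\bar b_{t-1}=|b_t|^2+\bar\zeta a_{t-1}\bar c_t,$$

and therefore

$$\|b\|_t^2=a_t\bar b_t-\bar\zeta\sum_{s\le t}a_{s-1}\bar c_s. \tag{9}$$

Uniformly in $t\le T$, the last sum has modulus at most $(1+\|a\|_T)T^{j-1+o(1)}$. For $j\ge2$ this follows from the Cauchy–Schwarz inequality. For $j=1$ it follows from (4), applied to the real and imaginary parts of $a$, since $\eta$ is arbitrary and $\|a\|_T\le T^{2+o(1)}$.

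Sum (9) over $1\le t\le T$ and use $\sum|a_tb_t|\le\|a\|_T\|b\|_T$. This gives

$$T^{2j+1+o(1)}\le(1+\|a\|_T)\,T^{j+o(1)},$$

which is the lower bound for $j+1$. □

**Lemma 4.** *Fix $m\ge1$ and $\eta>0$. Almost surely, for all large $T$ and all $a_1,\ldots,a_m\in\mathbb C$,*

$$\Big\|\sum_{j=1}^ma_ju^{(j)}\Big\|_T\ge T^{-\eta}\max_j|a_j|T^j .$$

*Proof.* We pass to an earlier time at which one term dominates. Let $0<\delta<1/(2m^2)$, and consider the real times $n_k=T^{1-k\delta}$ for $0\le k\le m^2$.

If $i<j$ and $a_ia_j\ne0$, the ratio $|a_j|n_k^j/(|a_i|n_k^i)$ falls by a factor of at least $T^\delta$ when $k$ increases by one. It therefore lies in $(T^{-\delta/2},T^{\delta/2})$ for at most one $k$. There are more values of $k$ than pairs $i<j$. So for some $n=n_k$, the largest of the numbers $|a_j|n^j$, say $M$, is at least $T^{\delta/2}$ times each of the others.

By Lemma 3, for large $T$ all the ratios $\|u^{(j)}\|_{n_k}/n_k^j$ lie between $T^{-\delta/5}$ and $T^{\delta/5}$. Hence, for large $T$,

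$$\Big\|\sum_ja_ju^{(j)}\Big\|_T\ge\Big\|\sum_ja_ju^{(j)}\Big\|_n\ge M\big(T^{-\delta/5}-mT^{-3\delta/10}\big)\ge MT^{-\delta}.$$

Finally, $M\ge T^{-m^3\delta}\max_j|a_j|T^j$. Choose $\delta$ with $(m^3+1)\delta\le\eta$. □

**Theorem 2.** *Let $\phi(z)=\Psi(z)\prod_{\zeta\in Z}(1-\bar\zeta z)^{m_\zeta}$, with $Z$ and $\Psi$ as in (5). Then*

$$\lim_{T\to\infty}\frac{\log\det V_T}{\log T}=p+\sum_{\zeta\in Z}m_\zeta^2\quad a.s.$$

*Proof.* Now let $u^\zeta=(1-\bar\zeta B)^{-m_\zeta}\epsilon$ and $\phi_\zeta(z)=\phi(z)/(1-\bar\zeta z)^{m_\zeta}$. Then (6) holds by the same argument, with polynomials $c_\zeta$ as numerators of the partial fractions. Expand

$$f(z)=\sum_{j=1}^{m_\zeta}a_{\zeta,j}(f)(1-\bar\zeta z)^{m_\zeta-j}+(1-\bar\zeta z)^{m_\zeta}g(z),$$

so that

$$f(B)u^\zeta=\sum_{j=1}^{m_\zeta}a_{\zeta,j}(f)(1-\bar\zeta B)^{-j}\epsilon+g(B)\epsilon.$$

As before, $\|g(B)\epsilon\|_T\lesssim\sqrt T|f|$. By (6) and Lemmas 1, 3 and 4, uniformly in $f$,

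$$f^*V_Tf=T^{o(1)}\Big(T|f|^2+\sum_{\zeta}\sum_{j=1}^{m_\zeta}T^{2j}|a_{\zeta,j}(f)|^2\Big).$$

The $d=\sum_\zeta m_\zeta\le p$ functionals $a_{\zeta,j}$ are linearly independent by Hermite interpolation. Complete them to a fixed coordinate system on $\mathbb C^p$. In these coordinates, the form in parentheses is within constant factors of a diagonal form. That form has an entry $T^{2j}$ for each pair $(\zeta,j)$ and $p-d$ entries equal to $T$. The exponent of its determinant is

$$p-d+\sum_\zeta m_\zeta(m_\zeta+1)=p+\sum_\zeta m_\zeta^2.\qquad\square$$

**Remark 2.** This constant is the one in Wei's [13] limit in probability for $C_T/(\sigma^2\log T)$. Lin and Wei conjecture that this limit is almost sure also when there are complex unit roots. Theorem 2 gives the corresponding statement for the determinant. We do not prove the relation $C_T\sim\sigma^2\log\det V_T$ in this generality.

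## 5. Conclusions

The theorem of Lin and Wei follows from two elementary facts. Bounded filters determine the quadratic form of the design matrix up to constant factors, and the sum of squares of a random walk is $T^{2+o(1)}$. No iterated logarithm law, invariance principle or moment beyond the second is needed. The same comparison shows that a unit root of multiplicity $m$, real or complex, adds $m^2$ to the almost sure growth exponent of the determinant.
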